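# The Shape of the Fair Region for Equal Opportunity in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier provides equal opportunity if its true positive rates (TPRs) agree across demographic groups. The TPRs available to such classifiers form the intersection of the groups' feasible regions, which we call the *fair region*. With two classes, it is always the region under a single ROC curve. This paper asks what it can be with $k\ge3$ classes. We show that fair regions are characterized, up to limits, by closure under a family of weighted votes, and that those with 0/1 vertices are exactly the clique polytopes of perfect graphs. We then determine how the shape depends on the number of groups. For fixed $j$ and any $m>j$, the worst-case factor within which an $m$-group region can be approximated by a $j$-group region is $\tilde\Theta(k^{(s-1)/(2s-1)})$, where $s=\lceil m/j\rceil$. The upper bound comes from a post-processing method that merges groups into one score, all of whose class-wise rescalings are exactly fair when abstention is allowed.

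## 1 Introduction

Much of what is understood about fairness in binary classification comes from one picture. Each group has an ROC curve, and the fair classifiers lie under the lower envelope of these curves [15]. The envelope is again an ROC curve. For the purpose of trading one kind of error against another, any number of groups under a fairness constraint therefore behave like a single population with less informative features.

The picture was carried over to problems with $k$ classes and $m$ groups in [1]. The criterion there is parity, across groups $a$, of the rates

$$\mathrm{TPR}_a(\hat Y)_y=\mathbb P(\hat Y=y\mid Y=y,A=a),\qquad y\in[k].$$

Each group has a convex feasible region $D_a\subseteq[0,1]^k$, whose boundary is traced by *tiltings*: classifiers that rescale the Bayes score class by class and take the argmax. The optimal fair classifier is found by maximizing over $\bigcap_aD_a$.

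This intersection need not be the feasible region of any population. Take three classes. Suppose that the features reveal the class, except that classes 1 and 2 look identical in the first group, and classes 2 and 3 in the second. The fair TPRs satisfy $t_1+t_2\le1$ and $t_2+t_3\le1$, and include $(1,0,1)$. In a single population, the two inequalities would force all three classes to look identical, which rules out $(1,0,1)$.

In this paper, we ask which sets arise as such intersections, and how much each additional group adds to the possible shapes.

**Organization.** Section 2 fixes notation. Section 3 characterizes fair regions. Section 4 gives the method for merging groups and its guarantee, and Section 5 constructs instances that match it. The results are summarized in Section 1.1, and omitted proofs are in Appendices A and B.

### 1.1 Summary of Results

We include in each region all smaller nonnegative vectors, which does not affect the optimum of a nonnegative utility. Every fair region is then a *corner*: a compact, convex, down-closed subset of $[0,1]^k$ that contains the unit vectors $e_1,\dots,e_k$.

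Not every corner occurs. If three one-versus-one classifiers each have TPR $0.9$ on their two classes, mixing them gives $(0.6,0.6,0.6)$. Predicting the class that wins both of its comparisons gives at least $(0.8,0.8,0.8)$, on every group and however the errors are correlated. So a fair region containing the three original TPR vectors must contain this one too. Definition 3.1 describes all weighted *votes* of this kind, and they are the only obstruction.

**Theorem 1.1.** *A corner is a Hausdorff limit of fair regions if and only if it is closed under votes. If it is closed under votes and is a polytope, then it is exactly the fair region of a problem with finitely many groups and inputs.*

For three classes, the one-versus-one vote is the only condition (Corollary 3.4). A corner with 0/1 vertices is a fair region exactly when it is the clique polytope of a perfect graph (Corollary 3.5). Every corner is within a factor $1-1/e$ of a limit of fair regions, and this constant is optimal (Corollary 3.6).

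These statements allow any number of groups. To measure the effect of that number, let $\mathcal F_m$ be the family of fair regions with $k$ classes and $m$ groups, and put

$$\operatorname{dist}(K,K')=\inf\{c_1c_2:K\subseteq c_1K',\ K'\subseteq c_2K\},\qquad \kappa(s)=\frac{s-1}{2s-1}.$$

Thus $\operatorname{dist}$ is the factor within which the optimal utilities over one region determine those over the other, after a common rescaling.

**Theorem 1.2.** *Let $k\ge2$, $1\le j<m$, and $s=\lceil m/j\rceil$. Then*

$$\frac{k^{\kappa(s)}}{68\,j^2\log_2k}\ \le\ \sup_{F\in\mathcal F_m}\ \inf_{F'\in\mathcal F_j}\operatorname{dist}(F,F')\ \le\ 48\ln(4k^3)\,k^{\kappa(s)}.$$

Up to logarithms, the worst-case distance from a fair region to the nearest single ROC surface is $k^{1/3}$ for two groups, $k^{2/5}$ for three, and $k^{3/7}$ for four. Also, for every fixed $m\ge2$, some $m$-group region is at distance $\tilde\Omega(k^{1/3})$ from all regions with $m-1$ groups.

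The case $j=1$ has an operational meaning. A provider can release one score such that every tilting of it, followed by an eligibility check that may abstain, satisfies exact TPR parity. The score retains a $1/\tilde O(k^{\kappa(m)})$ fraction of the fair optimum for all nonnegative utilities at once, and no such score can achieve a better exponent (Theorems 4.2 and 5.1).

### 1.2 Related Work

**Feasible Regions.** Algorithms and representations for optimal fair multi-class classifiers are given in [1, 22, 23, 24]. They concern a given problem, whereas we ask which regions problems can have. The region of one population is well studied. It is the individual pieces set of fair division [5, 12], its down-closure is a *max-zonoid* [20], and its volume is treated in [13]. Every planar corner is a max-zonoid [20, Theorem 2.5], which is the fact behind the binary picture. The example in the introduction is related to the failure of the Blackwell order to be a lattice [6]. We know of no earlier characterization of intersections of these regions.

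**Combining Classifiers.** Mixing binary classifiers yields the ROC convex hull [21]. De Oliveira, Ishii, and Lin [10] study known experiments with unknown correlation. They show that the best single source is robustly optimal with two states and two actions, and give a concavification formula for more states. Theorem 3.3 is a minimax statement of this type in which only the TPRs are known. Clipped linear votes also arise as minimax rules in binary transductive prediction [4].

**Coverage Functions.** Max-zonoids are a weighted form of coverage functions, and the linear program in Section 3 adapts those of [7, 11]. The constant in Corollary 3.6, and the ideas behind both of its bounds, come from the approximation of budget-additive functions by Devanur et al. [11]. The ellipsoid method of [14, 2] gives $O(\sqrt k)$ in Theorem 1.2, because the nonnegative part of an axis-aligned ellipsoid is a max-zonoid [20]. This is the best bound we can derive from earlier work. The $\tilde\Omega(k^{1/3})$ separation between submodular and coverage functions [3, 2] uses random expansion, as does Section 5, but concerns a different family of sets.

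## 2 Preliminaries

A *rule* is a measurable map $g$ from inputs to $\mathbb R^k_{\ge0}$ with $\sum_yg_y\le1$. It predicts $y$ with probability $g_y$ and abstains otherwise. For finite measures $\nu=(\nu_1,\dots,\nu_k)$ on a common space, define

$$R(\nu)=\Big\{\Big(\int g_y\,d\nu_y\Big)_{y\in[k]}:g\text{ a rule}\Big\}.$$

This set is convex and down-closed in $\mathbb R^k_{\ge0}$. It is compact because the set of rules is weak-\* compact. We call $\nu$ a *population* if each $\nu_y$ is a probability measure.

Write $h_K(\lambda)=\max_{t\in K}\langle\lambda,t\rangle$. For compact, convex, down-closed sets, $K\subseteq K'$ if and only if $h_K(\lambda)\le h_{K'}(\lambda)$ for all $\lambda\ge0$. If $\nu_y$ has density $\varphi_y$ with respect to $\sigma$, pointwise maximization gives

$$h_\nu(\lambda):=h_{R(\nu)}(\lambda)=\int\max_y\lambda_y\varphi_y\,d\sigma,\qquad\lambda\ge0.\tag{1}$$

For $S\subseteq[k]$, let $\mathbf 1_S$ be its indicator vector, and let $\lambda_S$ be $\lambda$ with the coordinates outside $S$ set to zero.

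In a classification problem, group $a$ has the population $P^a_y=\mathbb P(X\in\cdot\mid Y=y,A=a)$. As in [1], every class occurs in every group, and classifiers may be randomized and attribute-aware. No continuity assumption is made. The *fair region* is

$$F=\bigcap_{a\in[m]}R(P^a).$$

The region $D_a$ of [1] is defined by rules that never abstain. The difference matters only below chance level.

**Proposition 2.1.** *If $t\in R(P^a)$ and $\sum_yt_y\ge1$, then $t\in D_a$.*

Suppose a correct prediction of $y$ is worth $v_y\ge0$, with $v\ne0$, and set $\lambda_y=v_y\mathbb P(Y=y)$. A maximizer $t$ of $\langle\lambda,\cdot\rangle$ over $F$ has $\langle\lambda,t\rangle\ge\max_y\lambda_y$, so $\sum_yt_y\ge1$. Hence $h_F(\lambda)$ is the optimal utility under TPR parity, with or without abstention.

## 3 Fair Regions via Voting

### 3.1 Deriving the Characterization

This section proves Theorem 1.1. A vote has one voter for each nonempty $S\subseteq[k]$, whose ballot counts only if it names a class in $S$.

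**Definition 3.1** (Vote). A *vote* consists of weights $w_S\ge0$ and offsets $\theta\in\mathbb R^k$ such that

$$\sum_{S:S\cap T\neq\emptyset}w_S-\sum_{y\in T}\theta_y\le1\qquad\text{for all nonempty }T\subseteq[k].\tag{2}$$

Its *outcome* on vectors $(t^S)_S$ is the vector $o$ with $o_y=\big(\sum_{S\ni y}w_St^S_y-\theta_y\big)_+$. A set is *closed under votes* if it contains every outcome on its own elements.

The *one-versus-one vote* for $k=3$ has $w_S=1$ on pairs, $w_S=0$ otherwise, and $\theta=(1,1,1)$.

**Step 1** (Every Population Respects Every Vote).

**Proposition 3.2.** *If $P$ is a population, then $R(P)$ is closed under votes.*

*Proof.* Let the rule $g^S$ attain $t^S$, and set $g_y=(\sum_{S\ni y}w_Sg_y^S-\theta_y)_+$. At any input, let $T=\{y:g_y>0\}$. By (2),

$$\sum_yg_y=\sum_Sw_S\sum_{y\in S\cap T}g^S_y-\sum_{y\in T}\theta_y\le1.$$

So $g$ is a rule. Jensen's inequality gives $\int g_y\,dP_y\ge o_y$, and $R(P)$ is down-closed. □

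**Step 2** (Constructing a Group on Which a Vote Is Optimal).

**Theorem 3.3.** *For every corner $K$ and $\lambda\ge0$, there are a population $P^\lambda$ on finitely many inputs and an outcome $o$ of a vote on elements of $K$ such that*

$$K\subseteq R(P^\lambda),\qquad h_{P^\lambda}(\lambda)=\langle\lambda,o\rangle.$$

*Proof.* Consider the following linear program, where $S$ and $T$ range over nonempty subsets of $[k]$:

$$\min_{x\ge0}\sum_Tx_T\quad\text{s.t.}\quad\sum_{T\ni y}x_T=\lambda_y\ \ \forall y,\qquad\sum_{T:T\cap S\ne\emptyset}x_T\ge h_K(\lambda_S)\ \ \forall S.\tag{3}$$

The point $x_{\{y\}}=\lambda_y$, with all other entries zero, is feasible because $K\subseteq[0,1]^k$. Let $x$ be optimal, with value $\mathrm{OPT}$.

The dual program maximizes $\sum_Sw_Sh_K(\lambda_S)-\langle\theta,\lambda\rangle$ over all votes. Take an optimal vote and vectors $t^S\in K$ attaining $h_K(\lambda_S)$. By strong duality, the outcome satisfies

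$$\mathrm{OPT}=\sum_y\lambda_y\Big(\sum_{S\ni y}w_St^S_y-\theta_y\Big)\le\langle\lambda,o\rangle.$$

We build the population from $x$. The inputs are the sets $T$, and $P^\lambda_y(T)=x_T\mathbb 1[y\in T]/\lambda_y$ when $\lambda_y>0$. Each class with $\lambda_y=0$ receives a separate input of its own. By (1), $h_{P^\lambda}(\lambda)=\sum_Tx_T=\mathrm{OPT}$.

For $t\in K$ and every $S$,

$$\sum_{y\in S}\lambda_yt_y\le\sum_{T:T\cap S\ne\emptyset}x_T.\tag{4}$$

By the max-flow min-cut theorem, there are $\psi_{T,y}\ge0$, for $y\in T$, with $\sum_y\psi_{T,y}\le x_T$ and $\sum_T\psi_{T,y}=\lambda_yt_y$. Predict $y$ with probability $\psi_{T,y}/x_T$ on input $T$, and with probability $t_y$ on the separate input of $y$ if there is one. This rule attains $t$, so $K\subseteq R(P^\lambda)$.

Proposition 3.2 now gives $o\in R(P^\lambda)$, and therefore $\langle\lambda,o\rangle\le\mathrm{OPT}$. □

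*Proof of Theorem 1.1.* Closure under votes passes to intersections. It passes to Hausdorff limits because the outcome of a fixed vote is continuous in $(t^S)_S$. Necessity thus follows from Proposition 3.2.

Conversely, let $K$ be closed under votes. Theorem 3.3 gives

$$K\subseteq R(P^\lambda)\subseteq\{t\ge0:\langle\lambda,t\rangle\le h_K(\lambda)\}.$$

A down-closed polytope is the intersection of finitely many of the sets on the right, and we take one group for each. For general $K$, take a dense sequence of vectors $\lambda\ge0$. The fair regions of its initial segments are compact and decrease to $K$, so they converge to $K$ in Hausdorff distance. □

### 3.2 Consequences

Theorem 3.3 identifies what replaces the ROC convex hull in the multi-class setting. Suppose only the TPRs of some classifiers are known, and let $K$ be the smallest corner containing them. For each utility, some vote guarantees $\langle\lambda,o\rangle$ without any further data. No method can guarantee more, since the known TPRs are all feasible on $P^\lambda$.

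**Corollary 3.4.** *A corner in $[0,1]^3$ is closed under votes if and only if it is closed under the one-versus-one vote.*

The *clique polytope* of a graph on $[k]$ is the convex hull of the indicator vectors of its cliques, including the empty one.

**Corollary 3.5.** *A corner that is a polytope with 0/1 vertices is a fair region if and only if it is the clique polytope of a perfect graph.*

For example, arrange five classes in a cycle, and suppose that every group can separate each adjacent pair perfectly. Mixing the five classifiers gives TPR $2/5$ on all classes, but $1/2$ is always fairly attainable.

**Corollary 3.6.** *For every corner $K$, there is a corner $K'$ closed under votes with $(1-1/e)K\subseteq K'\subseteq K$. No larger constant works for all $k$.*

## 4 Merging Groups: Algorithm and Guarantees

We prove the upper bound in Theorem 1.2 by replacing several groups with a single score.

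**Definition 4.1** (Fair Score). A *fair score* is a randomized map from $(X,A)$ to a vector $Z\in\mathbb R^k_{\ge0}$ and a set $E\subseteq[k]$ of eligible classes, such that for each $y$ the measure

$$\nu_y=\mathbb P(Z\in\cdot\,,\ y\in E\mid Y=y,A=a)$$

does not depend on $a$.

A user sees only $Z$ and proposes a class by any rule $g$. The proposal is issued if it lies in $E$, and otherwise the classifier abstains. Its TPR vector is $(\int g_y\,d\nu_y)_y$ on every group. Every such classifier therefore satisfies TPR parity, and $R(\nu)\subseteq F$.

### 4.1 Algorithm

**Step 1** (Serving Many Classes at Once). Let $u$ maximize $\sum_y\ln t_y$ over $F$. This is the proportionally fair point [16], and it has positive coordinates because $\mathbf 1_{[k]}/k\in F$. First-order optimality gives

$$\sum_yt_y/u_y\le k\qquad\text{for all }t\in F.\tag{5}$$

Taking $t=e_y$ shows that $u_y\ge1/k$. By (5), a fair TPR vector can greatly exceed $u$ on only a few classes.

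**Step 2** (Serving Any Few Classes). Let $Q_a=\frac1k\sum_yP^a_y$ and $L^a_y=dP^a_y/dQ_a\in[0,k]$. We hide the individual among decoys drawn from every group, sum the likelihoods within each group using random weights, and take the minimum across groups. The weights $1/r$ are borrowed from de Haan's representation of max-stable vectors [9]. Set

$$r_0=\frac1{4k},\qquad r_1=k^2,\qquad\Lambda=\ln\frac{r_1}{r_0}=\ln(4k^3).$$

---

**Algorithm 1** Merge Groups into One Fair Score

**Input:** populations $P^1,\dots,P^m$ and an individual $(x,a)$. Run one of the following three branches, each with probability $1/3$.

1. Draw $\hat y$ by applying to $x$ a rule that attains $u$ on group $a$. Return $Z=e_{\hat y}$ and $E=\{\hat y\}$. If the rule abstains, return $Z=0$ and $E=\emptyset$.
2. Return $Z=\mathbf 1_{[k]}$ and $E=[k]$.
3. Use decoys:
   - For each $a'\in[m]$, draw an independent Poisson process $\Pi_{a'}$ with intensity $Q_{a'}\otimes dr$ on $\mathcal X\times[r_0,r_1]$.
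   - Draw $r\in[r_0,r_1]$ with density $1/(\Lambda r)$, and insert $(x,r)$ into $\Pi_a$.
   - Compute $M^{a'}_y=\sum_{(x',r')\in\Pi_{a'}}L^{a'}_y(x')/r'$ and $Z_y=\min_{a'}M^{a'}_y$.
   - Put each $y$ in $E$ with probability $Z_y/M^a_y$, where $0/0=0$. Return $(Z,E)$.

---

### 4.2 Approximation Guarantee

**Theorem 4.2.** *Algorithm 1 is a fair score. For every $\lambda\ge0$, the tilting $\arg\max_y\lambda_yZ_y$ attains $h_\nu(\lambda)$, and*

$$h_\nu(\lambda)\le h_F(\lambda)\le24\Lambda\,k^{\kappa(m)}\,h_\nu(\lambda).$$

The proof uses two lemmas. Let $Z^0$ be the vector computed in branch 3 from the decoys alone, without the insertion.

**Lemma 4.3.** *In branch 3, for all $a$, $y$, and Borel sets $C$,*

$$\mathbb P(Z\in C,\ y\in E\mid Y=y,A=a)=\Lambda^{-1}\,\mathbb E\big[Z^0_y\,\mathbb 1[Z^0\in C]\big].$$

**Lemma 4.4.** *Let $b\in[1,k]$ satisfy $(2b)^{-1/m}\le1/2$. Let $t\in F$ and $B\subseteq[k]$, with $|B|\le b$ and $t_y\ge1/k$ for $y\in B$. Then for all $\lambda\ge0$,*

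$$\sum_{y\in B}\lambda_yt_y\le8\,b^{1-1/m}\,\mathbb E\max_y\lambda_yZ^0_y.$$

*Proof of Theorem 4.2.* Let $\delta_z$ denote the point mass at $z$. By Lemma 4.3 and inspection of the first two branches, on every group $\nu_y(dz)=z_y\,\sigma(dz)$, where

$$\sigma=\frac13\Big(\sum_yu_y\delta_{e_y}+\delta_{\mathbf 1_{[k]}}+\Lambda^{-1}\mathrm{Law}(Z^0)\Big).$$

So the score is fair, and $h_\nu\le h_F$. By (1), the tilting attains $h_\nu(\lambda)$, and

$$3h_\nu(\lambda)=\langle\lambda,u\rangle+\max_y\lambda_y+\Lambda^{-1}\mathbb E\max_y\lambda_yZ^0_y.\tag{6}$$

Set $b=k^{m/(2m-1)}$, so that $k/b=b^{1-1/m}=k^{\kappa(m)}$. Given $t\in F$, let $B=\{y:t_y>ku_y/b\}$. By (5), $|B|\le b$, and on $B$ we have $t_y>1/b\ge1/k$. The classes outside $B$ contribute

$$\sum_{y\notin B}\lambda_yt_y\le k^{\kappa(m)}\langle\lambda,u\rangle.$$

If $(2b)^{-1/m}\le1/2$, Lemma 4.4 bounds the contribution of $B$ by $8k^{\kappa(m)}\mathbb E\max_y\lambda_yZ^0_y$. Otherwise $b<2b^{1-1/m}$, and the contribution is at most $b\max_y\lambda_y\le2k^{\kappa(m)}\max_y\lambda_y$. In both cases, (6) gives $\langle\lambda,t\rangle\le24\Lambda k^{\kappa(m)}h_\nu(\lambda)$. □

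*Proof of the upper bound in Theorem 1.2.* Split the groups into $j$ nonempty bundles of size at most $s$, with fair regions $F_1,\dots,F_j$. Apply Theorem 4.2 to bundle $i$ to obtain measures $\nu^i$. Complete them to a population $\tilde P^i$ by placing the missing mass of every class on one new input. By (1),

$$h_{\nu^i}(\lambda)\le h_{\tilde P^i}(\lambda)\le h_{\nu^i}(\lambda)+\max_y\lambda_y\le2h_{F_i}(\lambda).$$

With $c=24\Lambda k^{\kappa(s)}$, this gives $c^{-1}F_i\subseteq R(\tilde P^i)\subseteq2F_i$. Intersecting over $i$ yields $F'\in\mathcal F_j$ with $c^{-1}F\subseteq F'\subseteq2F$. □

## 5 Hard Instances

The next theorem applies to arbitrary finite measures. In particular, with $j=1$ it applies to every fair score.

**Theorem 5.1.** *Let $k\ge2$ and $1\le j<m$. There is a problem with $k$ classes, $m$ groups, and finitely many inputs whose fair region $F$ has the following property. Whenever $F'=\bigcap_{i\in[j]}R(\nu^i)\subseteq F$, there is a nonempty $B\subseteq[k]$ with*

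$$\mathbf 1_B\in F,\qquad h_{F'}(\mathbf 1_B)\le\frac{68\,j^2\log_2k}{k^{\kappa(\lceil m/j\rceil)}}\,|B|.$$

Thus some fair classifier is perfect on the classes in $B$, while every point of $F'$ has small average TPR on them.

**Instances.** Let $\ell=\log_2k$. We may assume $\sqrt k>68j^2\ell$, since otherwise any problem and any singleton $B$ will do. In this section, set

$$s=\min\{\lceil m/j\rceil,\lfloor\ell\rfloor\}\ge2,\qquad m'=j(s-1)+1\le m,$$

$$n=\Big\lfloor\big(k/(2\ell^2)\big)^{s/(2s-1)}\Big\rfloor,\qquad d=\lceil s\ell\,n^{1-1/s}\rceil.$$

Then $n\ge1$, $dn\le2\ell^2n^{2-1/s}\le k$, and $m'n\le k^2$.

The classes are the pairs $(p,q)\in[d]\times[n]$, divided into *blocks* $B_p=\{p\}\times[n]$. For each group $a\in[m']$ and each block $p$, choose a permutation $\pi_{a,p}$ of $[n]$. In group $a$, class $(p,q)$ always produces the input $\pi_{a,p}(q)$. To reach $k$ classes, add classes with separate inputs of their own. To reach $m$ groups, duplicate a group.

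For $v=(a,x)\in[m']\times[n]$, the *cell* $C_v$ is the set of classes that produce $x$ in group $a$. The classes of a block have distinct inputs in every group, while those of a cell are identical in one group. Hence

$$\mathbf 1_{B_p}\in F,\qquad h_F(\mathbf 1_{C_v})\le1.\tag{7}$$

Say that $V\subseteq[m']\times[n]$ *captures* a block if some class of the block lies in $C_v$ for at least $s$ indices $v\in V$.

**Lemma 5.2.** *The permutations can be chosen so that every $V$ captures at most $\gamma|V|$ blocks, where $\gamma=17d/(s\,n^{1-1/s})$.*

**Analysis.** The $j$ regions must share the work of enforcing the cell constraints in (7). For each class in a block, one region is responsible for at least $s$ of its cells. Lemma 5.2 limits how well that region can then serve the blocks.

*Proof of Theorem 5.1.* Write $h_i=h_{\nu^i}$. Since the regions are down-closed, the minimax theorem gives, for $\lambda\ge0$,

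$$h_{F'}(\lambda)=\max_{t^i\in R(\nu^i)}\sum_y\lambda_y\min_it^i_y=\min\Big\{\sum_ih_i(\lambda^i):\lambda^i\ge0,\ \sum_i\lambda^i=\lambda\Big\}.$$

By (7), each cell therefore has a decomposition $\mathbf 1_{C_v}=\sum_i\lambda^{v,i}$ into nonnegative vectors with $\sum_ih_i(\lambda^{v,i})\le1$. Put $C_{v,i}=\{y:\lambda^{v,i}_y\ge1/j\}$. These sets have union $C_v$, and

$$\sum_ih_i(\mathbf 1_{C_{v,i}})\le j.\tag{8}$$

Let $G_i$ be the set of classes that lie in $C_{v,i}$ for at least $s$ indices $v$. Each class in a block lies in $m'=j(s-1)+1$ cells, so it belongs to some $G_i$.

Fix $i$ and $T\subseteq[k]$. The set $\{v:T\cap C_{v,i}\ne\emptyset\}$ captures every block that meets $T\cap G_i$. By Lemma 5.2,

$$\sum_p\mathbb 1[T\cap B_p\cap G_i\ne\emptyset]\le\gamma\sum_v\mathbb 1[T\cap C_{v,i}\ne\emptyset].\tag{9}$$

Let $\varphi_y$ be the densities of $\nu^i$ with respect to a common measure $\sigma$, and let $T(x,\tau)=\{y:\varphi_y(x)>\tau\}$. By (1),

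$$h_i(\mathbf 1_S)=\int\!\!\int_0^\infty\mathbb 1[T(x,\tau)\cap S\ne\emptyset]\,d\tau\,d\sigma(x).$$

Integrate (9) in this way, sum over $i$, and apply (8). Since $h_{F'}$ is monotone, subadditive, and at most each $h_i$,

$$\sum_ph_{F'}(\mathbf 1_{B_p})\le\sum_i\sum_ph_i(\mathbf 1_{B_p\cap G_i})\le\gamma\,j\,m'n\le17j^2d\,n^{1/s}.$$

Some block $B$ therefore has $h_{F'}(\mathbf 1_B)/|B|\le17j^2/n^{1-1/s}$. Finally,

$$n^{1-1/s}\ge\frac12\Big(\frac k{2\ell^2}\Big)^{\kappa(s)}\ge\frac{k^{\kappa(s)}}{2\sqrt2\,\ell}\ge\frac{k^{\kappa(\lceil m/j\rceil)}}{4\ell}.$$

The last step is immediate if $s=\lceil m/j\rceil$. If $s=\lfloor\ell\rfloor$, it follows from $\frac12-\kappa(s)=\frac1{2(2s-1)}\le\frac1{2\ell}$ and $k^{1/(2\ell)}=\sqrt2$. □

*Proof of the lower bound in Theorem 1.2.* Take $F$ from Theorem 5.1. Suppose $F'\in\mathcal F_j$ satisfies $F\subseteq c_1F'$ and $F'\subseteq c_2F$. Dividing the measures that define $F'$ by $c_2$, we can apply the theorem to $c_2^{-1}F'$. This region contains $\mathbf 1_B/(c_1c_2)$, and the bound on $c_1c_2$ follows. □

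## 6 Conclusions and Limitations

We characterized the tradeoffs that equal opportunity can produce in multi-class classification: beyond convexity and monotonicity, closure under votes is the only restriction. We also determined the exponent of $k$ in the cost of describing these tradeoffs with fewer groups.

The bounds in Theorem 1.2 differ by a factor of $O(j^2\log^2k)$, so they do not fix the exponent when $j$ grows polynomially with $k$. The results concern exact parity and known distributions, and the hard instances are discrete. Algorithm 1 has the optimal worst-case exponent, but it may abstain often. When the utility is known in advance, post-processing for that utility as in [1] remains preferable. An exact description of $\mathcal F_m$ for a fixed $m\ge2$ is open.

## A Omitted Proofs for Sections 2 and 3

*Proof of Proposition 2.1.* Let $\varphi_y$ be the densities of $P^a$ with respect to $\sigma$. The set $D_a$ is compact and convex, and $h_{D_a}(\lambda)=\int\max_y\lambda_y\varphi_y\,d\sigma$ for all $\lambda\in\mathbb R^k$. It suffices to show that $\langle\lambda,t\rangle\le h_{D_a}(\lambda)$ for all such $\lambda$.

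If some $\lambda_y\ge0$, replacing $\lambda$ by its positive part $\lambda_+$ leaves the integrand unchanged. So $\langle\lambda,t\rangle\le\langle\lambda_+,t\rangle\le h_{D_a}(\lambda)$ by (1). If all $\lambda_y<0$, then $\sum_yt_y\ge1$ gives $\langle\lambda,t\rangle\le\max_y\lambda_y$, and this value is attained by a constant classifier. □

*Proof of Corollary 3.4.* Only sufficiency needs proof. Let $K$ be closed under the one-versus-one vote. We show that (3) has value $h_K(\lambda)$ for every $\lambda\ge0$. Then $K=\bigcap_\lambda R(P^\lambda)$, and Proposition 3.2 applies.

In this proof, $\{i,j,l\}=\{1,2,3\}$. Put

$$h_{ij}=h_K(\lambda_{\{i,j\}}),\qquad\omega_{ij}=\lambda_i+\lambda_j-h_{ij}\in[0,\min(\lambda_i,\lambda_j)].$$

Apply the vote to vectors attaining the three values $h_{ij}$. Together with monotonicity, this gives

$$h_K(\lambda)\ge\max\Big\{\|\lambda\|_1-\sum_{i<j}\omega_{ij},\ h_{12},\ h_{13},\ h_{23}\Big\}.\tag{10}$$

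Relabel so that $\omega_{23}$ is the smallest. If $\omega_{12}+\omega_{13}\le\lambda_1+\omega_{23}$, set $c_{ij}=\omega_{ij}$. Otherwise set $c_{23}=\omega_{23}$, and choose $c_{12}\in[\omega_{23},\omega_{12}]$ and $c_{13}\in[\omega_{23},\omega_{13}]$ with sum $\lambda_1+\omega_{23}$. This is possible because $\omega_{23}\le\omega_{12}\le\lambda_1$.

Let $z=\max\{0,\max_i(c_{ij}+c_{il}-\lambda_i)\}$. In both cases $z\le c_{23}=\min c_{ij}$, so

$$x_{\{1,2,3\}}=z,\qquad x_{\{i,j\}}=c_{ij}-z,\qquad x_{\{i\}}=\lambda_i-c_{ij}-c_{il}+z$$

are nonnegative. They satisfy the equalities in (3), and hence the inequalities for singletons. They satisfy the inequalities for pairs because $\lambda_i+\lambda_j-c_{ij}\ge h_{ij}$.

Their total is $\|\lambda\|_1-\sum_{i<j}c_{ij}+z$. This equals the right side of (10) in the first case and $h_{23}$ in the second, so it is at most $h_K(\lambda)$. The feasible point $x_{\{y\}}=\lambda_y$ has total at least $h_K(\lambda)$. A convex combination of the two has total exactly $h_K(\lambda)$. It meets the remaining constraint, $S=[3]$, with equality, and is therefore optimal. □

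*Proof of Corollary 3.5.* For a graph $G$ on $[k]$, let

$$Q(G)=\Big\{t\ge0:\sum_{y\in I}t_y\le1\text{ for every independent set }I\Big\}.$$

The clique polytope is contained in $Q(G)$. By [8, 18], the two are equal if and only if $G$ is perfect.

The set $Q(G)$ is always a fair region. Take one group for each independent set $I$, in which the classes of $I$ share an input and every other class has its own. This proves sufficiency.

Conversely, let $K=\bigcap_aR(P^a)$ have 0/1 vertices. Join distinct classes $y,y'$ in $G$ when $e_y+e_{y'}\in K$. By down-closure, every vertex of $K$ is the indicator of a clique, so $K$ lies in the clique polytope.

Adjacent classes are perfectly separable in each group, so their distributions are mutually singular. Hence, in each group, $\{y:\varphi_y(x)>0\}$ is independent for almost every $x$. For $t\in Q(G)$, the map $g_y=t_y\mathbb 1[\varphi_y>0]$ is then a rule, after modification on a null set, and it attains $t$. Thus $Q(G)\subseteq K$. All three polytopes coincide, and $G$ is perfect. □

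*Proof of Corollary 3.6.* Let $\lambda\ge0$ satisfy $h_K(\lambda)=1$, so that every $\lambda_y\le1$. Let $x_T$ be the probability of obtaining $T$ when each $y$ is included independently with probability $\lambda_y$. Then $\sum_{T\ni y}x_T=\lambda_y$ and $\sum_{T\ne\emptyset}x_T\le1$. Moreover,

$$\sum_{T:T\cap S\ne\emptyset}x_T\ge1-e^{-\|\lambda_S\|_1}\ge(1-1/e)\min\{1,\|\lambda_S\|_1\}\ge(1-1/e)\,h_K(\lambda_S).$$

So (4) holds for all $t\in(1-1/e)K$. Build a population from $x$ as in Theorem 3.3. Its region contains $(1-1/e)K$ and lies in $\{t:\langle\lambda,t\rangle\le1\}$. Let $K'$ be the intersection of these regions over $\lambda$.

For optimality, take $K=\{t\in[0,1]^k:\sum_yt_y\le\sqrt k\}$, and suppose that $cK\subseteq K'\subseteq K$ with $K'$ closed under votes. Let $\mathbf S$ contain each class independently with probability $k^{-1/2}$, and put

$$\beta=-\ln(1-k^{-1/2}),\qquad w_S=\frac{\mathbb P(\mathbf S=S)}{1-2/e},\qquad\theta_y=\frac{\beta/e}{1-2/e}.$$

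Condition (2) holds because $1-e^{-z}-z/e\le1-2/e$ for all $z$, applied with $z=\beta|T|$. Apply this vote to $t^S=c\min\{1,\sqrt k/|S|\}\mathbf 1_S\in cK$. The outcome lies in $K$, so

$$\sqrt k\ \ge\ \frac{c\,\mathbb E\min\{|\mathbf S|,\sqrt k\}-k\beta/e}{1-2/e}.$$

Since $|\mathbf S|$ has mean $\sqrt k$ and variance at most $\sqrt k$, the expectation is $(1-o(1))\sqrt k$. Also $k\beta=(1+o(1))\sqrt k$. Hence $c\le1-1/e+o(1)$ as $k\to\infty$. □

## B Omitted Proofs for Sections 4 and 5

We use the following form of the Mecke equation [17, Theorem 4.1].

**Theorem B.1** (Mecke). *Let $\Pi$ be a Poisson process with finite intensity $\eta$, and let $\xi$ be an independent point with density $\phi$ with respect to $\eta$. For every measurable $H\ge0$,*

$$\mathbb E\,H(\Pi+\delta_\xi)=\mathbb E\Big[H(\Pi)\sum_{\zeta\in\Pi}\phi(\zeta)\Big].$$

*Proof of Lemma 4.3.* Given $Y=y$ and $A=a$, the inserted point has density $\phi(x,r)=L^a_y(x)/(\Lambda r)$ with respect to $Q_a\otimes dr$. The sum of $\phi$ over a configuration is that configuration's value of $M^a_y/\Lambda$.

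Condition on the processes of the other groups, and apply Theorem B.1 to $\Pi_a$ with $H=\mathbb 1[Z\in C]\,Z_y/M^a_y$. The factor $M^a_y$ cancels, including when it vanishes, since $0\le Z_y\le M^a_y$. Averaging over the other processes gives the claim. □

*Proof of Lemma 4.4.* Put $\rho=(2b)^{-1/m}$, so that $2r_0\le\rho\le1/2$. Let the rule $g^a$ attain $t$ on group $a$. Independently label each decoy $(x,r)\in\Pi_a$ by a draw from $g^a(x)$, leaving it unlabeled if the rule abstains.

Call a decoy a *witness* for $y\in B$ if its label is $y$ and

$$r\le2\rho L^a_y(x)/t_y.$$

The right side is at most $k^2=r_1$. Independent labeling splits a Poisson process into independent Poisson processes [17, Chapter 5]. The numbers of witnesses for the different pairs $(a,y)$ are therefore independent Poisson variables, with means

$$\int g^a_y\,\big(2\rho L^a_y/t_y-r_0\big)_+\,dQ_a\ge2\rho-r_0\ge\tfrac32\rho.$$

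Each is nonzero with probability at least $1-e^{-3\rho/2}\ge\rho$. The last inequality holds on $[0,1/2]$ by concavity and a check at the endpoints.

Let $W_y$ be the event that every group has a witness for $y$. These events are independent, and each has probability at least $\rho^m=1/(2b)$. Using independent coins, shrink them to have probability exactly $1/(2b)$.

On $W_y$, every group's sum contains a term of size at least $t_y/(2\rho)$, so $Z^0_y\ge t_y/(2\rho)$. The probability that $W_y$ occurs and no other $W_{y'}$ does is at least

$$\frac1{2b}\Big(1-\frac{|B|-1}{2b}\Big)\ge\frac1{4b}.$$

These events are disjoint for different $y\in B$. Hence

$$\mathbb E\max_y\lambda_yZ^0_y\ge\frac1{8b\rho}\sum_{y\in B}\lambda_yt_y,$$

and the claim follows from $b\rho\le b^{1-1/m}$. □

*Proof of Lemma 5.2.* Choose the permutations independently and uniformly. The empty set captures no block, so fix a nonempty $V$, and let $V_a=\{x:(a,x)\in V\}$.

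The inputs of a given class are independent and uniform across the $m'$ groups. The probability that at least $s$ of its cells are indexed by $V$ is therefore at most

$$\sum_{J\subseteq[m'],\,|J|=s}\ \prod_{a\in J}\frac{|V_a|}n\le\frac{(|V|/n)^s}{s!}\le\Big(\frac{e|V|}{sn}\Big)^s.$$

Take a union bound over the $n$ classes of a block, and use $\min\{1,z\}\le z^{1/s}$. This shows that each block is captured with probability at most $e|V|/(sn^{1-1/s})$. Different blocks are captured independently.

A sum $N$ of independent Bernoulli variables satisfies $\mathbb P(N\ge z)\le2^{-z}$ whenever $z\ge6\,\mathbb EN$ [19, Theorem 4.4]. Since $6e<17$, the probability that $V$ captures at least $\gamma|V|$ blocks is at most

$$2^{-\gamma|V|}\le k^{-17|V|},$$

where we used $d\ge s\ell\,n^{1-1/s}$. There are at most $(m'n)^w\le k^{2w}$ sets $V$ of size $w$. As $\sum_{w\ge1}k^{-15w}<1$, some choice of permutations works for all $V$. □
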